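# How Much Separation Does NMF Need? Lower Bounds for Relative Error Guarantees on Circular Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Tan showed that if the columns of a nonnegative matrix lie in $K$ circular cones of size angle $\alpha$, and the basis vectors of the cones are separated by an angle $\beta>4\alpha$, then a nonnegative matrix factorization (NMF) with relative error at most $\sin\alpha$ can be computed efficiently. Such a factorization exists for every $\beta$. We prove that finding one is NP-hard whenever $\cos\beta>1-\tan^2\alpha$. Hence, unless P = NP, the constant $4$ cannot be replaced by any constant below $2$, and it cannot be replaced by $\sqrt2$ even for arbitrarily narrow cones. The lower bound covers all entrywise nonnegative approximations of rank $K$, whether or not they come from a clustering. We also determine the cost of a small separation. For fixed $\alpha\le\pi/4$ and $N$ columns, the error $\sin\alpha$ is attainable in time $N^{O(K/\beta^2)}$, up to a polynomial factor, even when the cones overlap. Under the Exponential Time Hypothesis, time $2^{\Omega(K/\beta^2)}$ is necessary.

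## I. Introduction

In nonnegative matrix factorization (NMF), a data matrix $\mathbf V\in\mathbb R_+^{F\times N}$ is approximated by a product $\mathbf{WH}$ with $\mathbf W\in\mathbb R_+^{F\times K}$ and $\mathbf H\in\mathbb R_+^{K\times N}$. The problem is NP-hard [2], so error guarantees for efficient algorithms usually rest on assumptions about $\mathbf V$, such as separability [3].

Liu and Tan [1] assume that every column of $\mathbf V$ makes an angle of at most $\alpha$ with one of $K$ nonnegative basis vectors. This alone implies that some factorization satisfies
$$\|\mathbf V-\mathbf{WH}\|_{\rm F}\le\sin\alpha\,\|\mathbf V\|_{\rm F}\tag{1}$$
[1, Theorem 4]. To compute one, they also require the smallest angle $\beta$ between basis vectors to exceed $4\alpha$ [1, Theorem 5]. They allow unequal size angles, but the equal case suffices for lower bounds.

The value $\sin\alpha$ cannot be lowered. For $\alpha\le\pi/4$, take a block-diagonal matrix with $K$ blocks, each consisting of two nonnegative unit vectors at angle $2\alpha$. Even its best unconstrained rank-$K$ approximation has relative error $\sin\alpha$.

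It is much less clear whether the separation is needed. In [1] it serves to recover the clusters, but a factorization can satisfy (1) without identifying any cluster, since a column may be represented by several factors. One might therefore hope to achieve (1) in polynomial time with no separation at all. We show that, unless P = NP, the separation in [1] is necessary up to a small explicit factor.

### A. Main Contributions

*1) A lower bound on the separation.* Theorem 3 shows that achieving (1) is NP-hard for fixed angles with
$$\cos\beta>1-\tan^2\alpha.\tag{2}$$
This region contains $\beta=\sqrt2\,\alpha$ for every $\alpha\le\pi/4$, and every $\beta<2\alpha$ for $\alpha=\pi/4$. We prove that an algorithm for (1) would approximate Min-UnCut within a constant factor, which a recent preprint [13] shows to be NP-hard.

Under the Unique Games Conjecture (UGC), the problem remains hard with $(1+\epsilon)K$ factors and a constant excess error. If $\tan^2\alpha$ in (2) is halved, this stronger conclusion needs only the PCP theorem.

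*2) The running time at small separation.* Theorem 5 gives an algorithm that achieves (1) for every $\beta>0$. It runs in polynomial time for fixed $K$, $\alpha$ and $\beta$, so overlap between the cones is not in itself an obstacle. Theorem 6 shows that, under the Exponential Time Hypothesis (ETH), the exponent $K/\beta^2$ in its running time is optimal up to a factor $\log N$.

### B. Related Work

*1) Hardness of NMF.* Vavasis [2] proved that exact NMF is NP-hard, and Arora et al. [3] gave a lower bound under ETH. Vandaele [4] proved that optimal rank-two NMF is strongly NP-hard, and reports a concurrent NP-hardness proof posted by Colbrook. These results concern the optimal error. That error can be far below $\sin\alpha$, so they do not rule out an efficient algorithm for (1). The case $K=2$ of our construction for Theorem 6 gives rank-two hardness for the weaker target (1). Like [4], it perturbs a diagonal-plus-rank-one matrix.

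*2) Clustering and orthogonal NMF.* Orthogonal NMF allows one nonzero entry in each column of $\mathbf H$. The algorithm of Charikar and Hu [5] for this problem gives relative error $O(\sin\alpha)$ without separation. For fixed $K$ and $\epsilon$, the scheme of Asteris et al. [6] gives $\sin\alpha+\epsilon$. Neither gives (1).

Hardness results for $k$-means, including those with a margin [8], constrain only solutions that are clusterings. Our first reduction starts from an idea of Awasthi et al. [7], who represent an edge $uv$ by $\mathbf e_u+\mathbf e_v$ so that a vertex cover supplies the centers. Section III explains why this embedding alone fails for NMF and what we add to it.

*3) Other tools.* The last step of Lemma 4 is in the spirit of the Friedgut–Kalai–Naor theorem [9]. Appendix B uses a quantitative form of the block structure of nonnegative projections [10]. Our algorithm uses the perceptron argument [11] and the exchange argument for D-optimal designs (see [12]).

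### C. Notations

We write $[N]=\{1,\dots,N\}$. The vectors $\mathbf e_i$, $\mathbf 1$ and $\mathbf 1_S$ are a standard basis vector, the all-ones vector and the indicator of $S$. Semicolons denote vertical concatenation, and $\|\cdot\|$ is the Euclidean or spectral norm. The parts $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$ are taken entrywise for vectors and matrices. Graphs and hypergraphs may have repeated edges.

## II. Problem Formulation

### A. The Computational Problem

**Definition 1.** A matrix $\mathbf V\ge0$ with nonzero columns is *$(K,\alpha,\beta)$-conical* if there are unit vectors $\mathbf u_1,\dots,\mathbf u_K\ge0$, with pairwise angles at least $\beta$, such that every column makes an angle of at most $\alpha$ with some $\mathbf u_k$.

An algorithm knows $K$, $\alpha$ and $\beta$, but not the vectors $\mathbf u_k$. In the lower bounds we allow it a more general output than an NMF.

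**Definition 2.** A matrix $\mathbf Y$ is an *$\epsilon$-solution* if
$$\mathbf Y\ge0,\qquad \operatorname{rank}\mathbf Y\le(1+\epsilon)K,\qquad \|\mathbf V-\mathbf Y\|_{\rm F}^2\le(\sin^2\alpha+\epsilon)\|\mathbf V\|_{\rm F}^2 .$$

These conditions can be checked efficiently. A reduction may therefore run an algorithm on an input that is not conical, stop it at its time bound, and check the output.

In the lower bounds, $\sin^2\alpha$ is rational. Every row that we construct has the form $\sqrt c\,\mathbf y^T$ with $c>0$ and $\mathbf y$ rational, and the square roots can be removed as follows. Write $c=p/q=pq/q^2$. The binary expansion of $pq$ expresses $c$ as a sum of $O(\log 2pq)$ squares of positive rationals $c_i$. Replace the row by the rows $c_i\mathbf y^T$.

This changes $\mathbf V$ to $\boldsymbol\Phi\mathbf V$, where $\boldsymbol\Phi\ge0$ and $\boldsymbol\Phi^T\boldsymbol\Phi=\mathbf I$. Conical matrices remain conical, and an $\epsilon$-solution $\mathbf Y$ for $\boldsymbol\Phi\mathbf V$ gives the $\epsilon$-solution $\boldsymbol\Phi^T\mathbf Y$ for $\mathbf V$. Thus all our lower bounds hold for rational inputs.

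### B. Useful Lemmas

For a graph $G$ with edge set $E$, let $\operatorname{uncut}(G)$ be the smallest number of edges left uncut by a bipartition. Min-UnCut is the problem of finding such a bipartition. A vertex set *satisfies* an edge of a hypergraph if it contains exactly one vertex of that edge. The hypergraph is *satisfiable* if one set satisfies all its edges.

We use the following known results.

**Lemma 1.**

1. [13] For every fixed $C>1$, approximating Min-UnCut within a factor $C$ is NP-hard.
2. [14], [15] Under UGC, for every $C>1$ there is $\epsilon_0\in(0,1/2)$ such that it is NP-hard to distinguish $\operatorname{uncut}(G)\le\epsilon_0|E|$ from $\operatorname{uncut}(G)\ge C\epsilon_0|E|$.
3. [16]–[18] There are constants $D_1$ and $\epsilon_1>0$ such that, among 3-uniform hypergraphs of maximum degree at most $D_1$, it is NP-hard to distinguish the satisfiable ones from those in which every set fails to satisfy at least an $\epsilon_1$ fraction of the edges.
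4. [18], [19] Under ETH, there is $c_1>0$ such that satisfiability of 3-uniform hypergraphs with $n$ edges cannot be decided in time $O(2^{c_1n})$.

Parts 3 and 4 are the bounded-occurrence PCP theorem and the sparsification lemma, followed by the standard local reduction from 3SAT to positive one-in-three SAT.

We also need the expander replacement of [17] in the following form, proved in Appendix A.

**Lemma 2.** There is a constant $D$ with the following property. Any graph $G$ can be transformed in polynomial time into a loopless $D$-regular graph $G'$ on $4|E|$ vertices with $\operatorname{uncut}(G')\le2\operatorname{uncut}(G)$. Any bipartition of $G'$ can be transformed in polynomial time into a bipartition of $G$ with no more uncut edges.

## III. A Lower Bound on the Separation

**Theorem 3.** Fix $\alpha,\beta\in(0,\pi/2)$ with $\sin^2\alpha$ rational. In each of the following cases, unless P = NP, no polynomial-time algorithm finds an $\epsilon$-solution for every $K$ and every $(K,\alpha,\beta)$-conical matrix.

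1. $\cos\beta>1-\tan^2\alpha$ and $\epsilon=1/N$.
2. $\cos\beta>1-\tan^2\alpha$, UGC holds, and $\epsilon>0$ is a sufficiently small constant depending on $\alpha$ and $\beta$.
3. $\cos\beta>1-\frac12\tan^2\alpha$, and $\epsilon>0$ is a sufficiently small constant depending on $\alpha$ and $\beta$.

**Remark 1.** We have $\cos(\sqrt2\alpha)\ge1-\alpha^2>1-\tan^2\alpha$. So for $\alpha\le\pi/4$, part 1 applies to some $\beta>\sqrt2\alpha$. For $\alpha=\pi/4$, it applies to every $\beta<2\alpha$. Part 1 is the only result in this paper that relies on [13].

We first describe the difficulty. Suppose the columns are the vectors $\mathbf e_u+\mathbf e_v$, one for each edge of a graph on $n$ vertices. A vertex cover of size $n/2$ places them in $n/2$ cones of size angle $\pi/4$. However, the edges of any perfect matching, used as the columns of $\mathbf W$, already give relative error at most $\sin(\pi/4)$. A good factorization therefore says nothing about vertex covers.

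To exclude such solutions, we append lightly weighted rows with entries $(1+s_u)(1+s_v)$, where $\mathbf s$ ranges over a family of sign vectors. These rows barely change the angles. We will show that a near-optimal low-rank approximation of them is essentially an affine function of $\mathbf s$, and that nonnegativity forces this function to select one endpoint of almost every edge.

### A. The Construction

Let $d=2$ in parts 1 and 2, and let $d=3$ in part 3. By hypothesis, we can choose a rational $L>1$ with
$$(d-1)\cot^2\alpha<L<\frac1{1-\cos\beta}.$$
Put $r^2=L\tan^2\alpha$. Choose a rational $\eta>0$ so small that
$$a:=L-1-2\eta>0,\qquad b:=r^2-(d-1)-(2^d-2)\eta>0 .$$
In this section, implied constants depend only on these fixed parameters.

Let $\mathcal G$ be a regular $d$-uniform hypergraph of positive degree on $[n_0]$. Put $q=n_0^2$, and replace each vertex by $q$ copies. The set of copies is $\mathcal N=[n_0]\times[q]$, of size $n=n_0q$.

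The matrix $\mathbf V$ has one column for each edge of $\mathcal G$ and each choice of one copy of each vertex of that edge. We write $x$ both for the column index and for the associated $d$-subset of $\mathcal N$. For a uniformly random column $x$ and distinct $w,w'\in\mathcal N$,
$$\mathbb P(w\in x)=\frac dn,\qquad \mathbb P(w,w'\in x)\le\frac d{nq},\qquad \frac1N\le\frac d{nq}.\tag{3}$$

Let $\Omega$ be a multiset of vectors in $\{\pm1\}^{\mathcal N}$ such that a uniform $\mathbf s\in\Omega$ has unbiased, 8-wise independent entries. It can be constructed in time polynomial in $n$ [20]. We identify a function $f$ on $\Omega$ with the vector $(f(\mathbf s)/\sqrt{|\Omega|})_{\mathbf s\in\Omega}$. The functions $\chi_A=\prod_{w\in A}s_w$ with $|A|\le3$ are then orthonormal.

Define the columns of $\mathbf V$, and the candidate basis vectors, by
$$\mathbf v_x=\Big[\sqrt a;\ \mathbf 1_x;\ \sqrt\eta\prod_{w\in x}(1+s_w);\ \sqrt b\,\mathbf e_x\Big],\qquad 
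\mathbf c_w=\big[\sqrt a;\ \mathbf e_w;\ \sqrt\eta\,(1+s_w);\ \mathbf 0\big].$$
The four blocks have sizes $1$, $n$, $|\Omega|$ and $N$, and all entries are nonnegative. For $w\in x$ and $w'\ne w$,
$$\|\mathbf v_x\|^2=L+r^2,\qquad \mathbf v_x^T\mathbf c_w=\|\mathbf c_w\|^2=L,\qquad \mathbf c_w^T\mathbf c_{w'}=L-1-\eta .$$
Thus $\mathbf v_x$ makes the angle $\alpha$ with $\mathbf c_w$. The cosine of the angle between $\mathbf c_w$ and $\mathbf c_{w'}$ is $1-(1+\eta)/L<\cos\beta$. Also, $\sin^2\alpha\,\|\mathbf V\|_{\rm F}^2=Nr^2$.

Taking all copies of the vertices in a cover, we obtain
$$\text{if some set of $\kappa$ vertices meets every edge of $\mathcal G$, then $\mathbf V$ is $(\kappa q,\alpha,\beta)$-conical.}\tag{4}$$

### B. Rounding a Nonnegative Approximation

The next lemma is a converse to (4). It is essential that its conclusion is linear in $\delta$.

**Lemma 4.** There is a constant $C_0$ such that the following holds for all $\delta\in[1/n_0,1]$. Suppose that
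$$\mathbf Y\ge0,\qquad\operatorname{rank}\mathbf Y\le(1/d+\delta)n,\qquad\|\mathbf V-\mathbf Y\|_{\rm F}^2\le N(r^2+\delta).$$
Then from $\mathbf Y$ one can compute, in polynomial time, a vertex set that satisfies all but a $C_0\delta$ fraction of the edges of $\mathcal G$.

*Proof:* Put $\lambda=1+\eta$. Let $\mathbf B$ be the matrix with the orthonormal columns $\lambda^{-1/2}[0;\mathbf e_w;\sqrt\eta\,s_w;\mathbf 0]$, $w\in\mathcal N$. Expanding the product in $\mathbf v_x$ gives the orthogonal decomposition
$$\mathbf v_x=\mathbf o+\sqrt\lambda\,\mathbf B\mathbf 1_x+\mathbf g_x,$$
where
$$\mathbf o=[\sqrt a;\mathbf 0;\sqrt\eta\,\chi_\emptyset;\mathbf 0],\qquad \mathbf g_x=\Big[0;\mathbf 0;\sqrt\eta\sum_{A\subseteq x,\,|A|\ge2}\chi_A;\sqrt b\,\mathbf e_x\Big].$$
Note that $r^2=(d-1)\lambda+\|\mathbf g_x\|^2$.

Let $\mathbf P$ be the orthogonal projection onto the span of $\mathbf o$ and the columns $\mathbf y_x$ of $\mathbf Y$. Its rank $k$ is at most $(1/d+2\delta)n$. Define
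$$\mathbf T=\mathbf B^T\mathbf P\mathbf B,\qquad p_w=\mathbf T(w,w),\qquad\tau=\frac dn\operatorname{tr}\mathbf T-1 .$$
Then $\mathbf 0\preceq\mathbf T\preceq\mathbf I$ and $\operatorname{rank}\mathbf T\le k$. In particular, $p_w\in[0,1]$ and $\tau\le2d\delta$. We will use the $p_w$ as rounding probabilities.

*Step 1: two negligible terms.* The vector $\mathbf g_x$ is a combination, with bounded coefficients, of at most five members of a fixed orthonormal family. By (3), each member occurs with probability at most $d/(nq)$. The Cauchy–Schwarz inequality gives $\|\mathbb E_x\mathbf g_x\mathbf g_x^T\|=O(1/(nq))$. Since $k=O(n)$ and $1/q\le\delta^2$,
$$\mathbb E_x\|\mathbf P\mathbf g_x\|^2=O(\delta^2).\tag{5}$$
Both $\mathbf T$ and $\mathbf T^2$ have squared Frobenius norm at most $n$. So (3) and the Cauchy–Schwarz inequality also give
$$\mathbb E_x\sum_{w,w'\in x,\ w\ne w'}\big(|\mathbf T(w,w')|+|\mathbf T^2(w,w')|\big)=O(\delta).\tag{6}$$

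*Step 2: the projected columns are almost nonnegative.* By (3) and (6), $\mathbb E_x\mathbf 1_x^T\mathbf T\mathbf 1_x=1+\tau+O(\delta)$. Using $\mathbf P\mathbf o=\mathbf o$ and (5), we get
$$\mathbb E_x\|(\mathbf I-\mathbf P)\mathbf v_x\|^2=r^2+\lambda-\mathbb E_x\|\mathbf P(\sqrt\lambda\mathbf B\mathbf 1_x+\mathbf g_x)\|^2=r^2-\lambda\tau+O(\delta).$$
Since $\mathbf P\mathbf y_x=\mathbf y_x$,
$$\|\mathbf v_x-\mathbf y_x\|^2=\|(\mathbf I-\mathbf P)\mathbf v_x\|^2+\|\mathbf P\mathbf v_x-\mathbf y_x\|^2 .$$
The assumed error bound therefore yields $0\le\mathbb E_x\|\mathbf P\mathbf v_x-\mathbf y_x\|^2\le\lambda\tau+O(\delta)$. As $\tau\le2d\delta$ and $\mathbf y_x\ge0$, it follows that
$$|\tau|=O(\delta),\qquad\mathbb E_x\|(\mathbf P\mathbf v_x)_-\|^2=O(\delta).\tag{7}$$

*Step 3: the projected columns are almost affine in $\mathbf s$.* The matrix $\mathbf T$ has at most $k$ nonzero eigenvalues, and each such eigenvalue $t$ satisfies $t-t^2\le1-t$. By (7),
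$$\operatorname{tr}(\mathbf T-\mathbf T^2)\le k-\operatorname{tr}\mathbf T=O(\delta n).\tag{8}$$
Moreover,
$$\|\mathbf P\mathbf B\mathbf 1_x-\mathbf B\mathbf T\mathbf 1_x\|^2=\mathbf 1_x^T(\mathbf T-\mathbf T^2)\mathbf 1_x,$$
which has mean $O(\delta)$ by (3), (6) and (8). Together with (5), this shows that the mean squared distance from $\mathbf P\mathbf v_x$ to $\mathbf o+\sqrt\lambda\mathbf B\mathbf T\mathbf 1_x$ is $O(\delta)$.

The third block of the latter vector is $\sqrt\eta\,\big(1+\sum_w(\mathbf T\mathbf 1_x)_ws_w\big)$. By (6), replacing $(\mathbf T\mathbf 1_x)_w$ by $p_w$ for $w\in x$ changes it by $O(\delta)$ in mean square. Taking negative parts is 1-Lipschitz, so (7) implies
$$\mathbb E_x\mathbb E_{\mathbf s}\Big(1+\sum_{w\in x}p_ws_w+R_x\Big)_-^2=O(\delta),\qquad R_x:=\sum_{w\notin x}(\mathbf T\mathbf 1_x)_ws_w .\tag{9}$$

The variance of $R_x$ is
$$\sigma_x^2=\mathbf 1_x^T\mathbf T^2\mathbf 1_x-\sum_{w\in x}(\mathbf T\mathbf 1_x)_w^2 .$$
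Let $\xi_x=\big|\sigma_x^2-\sum_{w\in x}p_w(1-p_w)\big|$. Then $\xi_x$ is at most $\sum_{w\in x}(\mathbf T-\mathbf T^2)(w,w)$ plus a constant times the sum in (6). Hence $\mathbb E_x\xi_x=O(\delta)$.

*Step 4: rounding.* Put $t_x=\sum_{w\in x}p_w-1$, so that $\mathbb E_xt_x=\tau$. Let $\mathbb E'$ denote expectation over $\mathbf s$ given that $s_w=-1$ for all $w\in x$. This event has probability $2^{-d}$, so by (9),
$$J_x:=\mathbb E'(t_x-R_x)_+^2\quad\text{satisfies}\quad\mathbb E_xJ_x=O(\delta).$$

After conditioning, the other signs are still unbiased and 4-wise independent. Hence $\mathbb E'R_x=0$, $\mathbb E'R_x^2=\sigma_x^2$ and $\mathbb E'R_x^4\le3\sigma_x^4$. Hölder's inequality gives $\mathbb E'|R_x|\ge\sigma_x/\sqrt3$, and so $\mathbb E'(R_x)_-\ge\sigma_x/\sqrt{12}$. By Jensen's inequality and the bound $(t-R)_+\ge R_--t_-$,
$$\sqrt{J_x}\ \ge\ \mathbb E'(t_x-R_x)_+\ \ge\ \max\Big\{(t_x)_+,\ \frac{\sigma_x}{\sqrt{12}}-(t_x)_-\Big\}.\tag{10}$$

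Now select each $w\in\mathcal N$ independently with probability $p_w$, and let $X_x$ be the number of selected elements of $x$. By (10),
$$\phi_x:=\mathbb E(X_x-1)^2=\sum_{w\in x}p_w(1-p_w)+t_x^2\le25J_x+25(t_x)_-^2+\xi_x.\tag{11}$$
Because $X_x$ is an integer, $\phi_x\ge\mathbb E|X_x-1|\ge|t_x|$.

Applying (11) when $t_x\ge0$ shows that $(t_x)_+\le25J_x+\xi_x$ for all $x$. Thus $\mathbb E_x(t_x)_+=O(\delta)$, and then
$$\mathbb E_x(t_x)_-=\mathbb E_x(t_x)_+-\tau=O(\delta).$$
Since $(t_x)_-\le1$, a second application of (11) gives $\mathbb E_x\phi_x=O(\delta)$.

Finally, choose independently a uniformly random copy of each vertex of $\mathcal G$. Let $S$ consist of the vertices whose chosen copy is selected. The expected fraction of edges that $S$ fails to satisfy is
$$\mathbb E_x\mathbb P(X_x\ne1)\le\mathbb E_x\phi_x=O(\delta).$$
The vertices enter $S$ independently, with probabilities computable from $\mathbf Y$. The method of conditional expectations therefore finds a suitable $S$. ∎

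### C. Proof of Theorem 3

We may assume throughout that $n_0$ is large.

*Part 1.* Bipartite graphs can be handled directly, so let $G$ be non-bipartite. Apply the construction to the graph $\mathcal G=G'$ of Lemma 2.

Suppose a bipartition of $G'$ leaves at most $t$ edges uncut. Its smaller side, together with one endpoint of each uncut edge, is a vertex cover of size at most $n_0/2+t$. Enlarging the cover if necessary, (4) shows that $\mathbf V$ is conical with
$$K_t=q(n_0/2+t)$$
whenever $\operatorname{uncut}(G')\le t\le n_0/2$. It is also conical for $t=n_0/2$, since the whole vertex set is a cover.

Run the assumed algorithm with $K=K_t$ for $t=1,\dots,n_0/2$, and let $t^*$ be the first value for which it returns a $(1/N)$-solution. Then $t^*\le\operatorname{uncut}(G')\le2\operatorname{uncut}(G)$.

Since $K_{t^*}<N$, this solution has rank at most $K_{t^*}$. Its squared error is at most $Nr^2+L+r^2$. So Lemma 4 applies with $\delta=t^*/n_0$. As $G'$ has $Dn_0/2$ edges, we obtain a bipartition of $G'$ with at most
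$$C_0Dt^*/2\le C_0D\operatorname{uncut}(G)$$
uncut edges. Lemma 2 turns it into a $C_0D$-approximation for Min-UnCut on $G$. By part 1 of Lemma 1, P = NP.

*Part 2.* Take $\epsilon_0$ from part 2 of Lemma 1 with $C>2C_0D$. Use the same matrix, with $t=\lceil\epsilon_0n_0/2\rceil$, $K=K_t$ and $\epsilon=\epsilon_0/(4(L+r^2))$.

If $\operatorname{uncut}(G)\le\epsilon_0|E|$, then $\operatorname{uncut}(G')\le t$, so $\mathbf V$ is conical. Conversely, any $\epsilon$-solution satisfies the hypotheses of Lemma 4 with $\delta=\epsilon_0$. It therefore implies $\operatorname{uncut}(G)\le2C_0D\epsilon_0|E|$. The algorithm thus distinguishes the two cases.

*Part 3.* Take a hypergraph from part 3 of Lemma 1, and make it regular as follows. Replace each vertex $v$ by $\deg v$ copies. Replace each edge $\{u,v,w\}$ by all triples of copies of its vertices, each repeated $(D_1!)^3/(\deg u\deg v\deg w)$ times.

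The resulting hypergraph $\mathcal G$ is $(D_1!)^3$-regular. The optimal fraction of satisfied edges is unchanged: in one direction treat all copies of a vertex alike, and in the other choose a random copy of each vertex.

If $\mathcal G$ is satisfiable, then by regularity a satisfying set has $n_0/3$ vertices. By (4), $\mathbf V$ is then conical with $K=n/3$. Fix $\delta\in(0,1)$ with $C_0\delta<\epsilon_1$, and put $\epsilon=\delta/(L+r^2)$. In the other case of Lemma 1, Lemma 4 shows that no $\epsilon$-solution exists for this $K$. ∎

## IV. The Running Time at Small Separation

### A. An Algorithm for Overlapping Cones

When the cones overlap, we cannot expect to assign every column to its own cone. We can, however, divide an ambiguous column among several basis vectors. Since these vectors are separated, averaging them reduces the error, and this gain pays for the uncertainty in the assignment.

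Put $\rho=2\sin(\beta/2)$ and $\gamma=\frac14\rho\cos\alpha$. Let $\mathbf x_n=\mathbf v_n/\|\mathbf v_n\|$ be the normalized columns. We assume $2\le K<N$, since $K=1$ is solved by the SVD and $K\ge N$ is trivial.

**Algorithm 1**

1. Enumerate all matrices $\mathbf Q=\mathbf I_K+\sum_{i=1}^{2K}\mathbf b_i\mathbf b_i^T$ in which each $\mathbf b_i$ has the form $(\mathbf e_j-\mathbf e_k)/(\ell\rho)$, with $j\ne k$ and an integer $1\le\ell\le2/\rho$. Set $\mathbf R(j,k)=\|\mathbf Q^{-1/2}(\mathbf e_j-\mathbf e_k)\|$.
2. For each $\mathbf Q$, enumerate all sums $\hat{\mathbf U}$ of at most $9K/\gamma^2$ matrices $\gamma\mathbf E_{njk}$, with repetitions allowed, where
$$\mathbf E_{njk}=\mathbf x_n(\mathbf e_j-\mathbf e_k)^T\mathbf Q^{-1}/\mathbf R(j,k),\qquad j\ne k .$$
3. For each pair $(\mathbf Q,\hat{\mathbf U})$ and each $n$, let $\mathbf h_n$ maximize $\mathbf x_n^T\hat{\mathbf U}\mathbf h+\frac\gamma2\mathbf h^T\mathbf R\mathbf h$ over the probability simplex. Let $\mathbf H$ have the columns $\|\mathbf v_n\|\mathbf h_n$, and minimize $\|\mathbf V-\mathbf{WH}\|_{\rm F}$ over $\mathbf W\ge0$.
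4. Return the best pair $(\mathbf W,\mathbf H)$.

A matrix of Euclidean distances is negative semidefinite on $\mathbf 1^\perp$ [22], so both problems in Step 3 are convex quadratic programs. We treat square roots and these programs as exact operations, as [1] treats the SVD.

**Theorem 5.** Let $\alpha\in(0,\pi/2)$ and $\beta\in(0,\pi/2]$. For every $(K,\alpha,\beta)$-conical matrix, Algorithm 1 returns an NMF satisfying (1). It takes time $N^{O(K/(\beta^2\cos^2\alpha))}\operatorname{poly}(F)$.

*Proof:* The number of pairs $(\mathbf Q,\hat{\mathbf U})$ is at most $(2K^2/\rho)^{2K}(NK^2+1)^{9K/\gamma^2}$, which gives the running time. We show that one pair succeeds. Let $\mathbf U=[\mathbf u_1,\dots,\mathbf u_K]$ and $\rho_{jk}=\|\mathbf u_j-\mathbf u_k\|$. For $j\ne k$ we have $\rho\le\rho_{jk}\le2$.

*Choice of $\mathbf Q$.* Consider the vectors $(\mathbf e_j-\mathbf e_k)/(\rho\lfloor\rho_{jk}/\rho\rfloor)$. Choose $\mathbf b_1,\dots,\mathbf b_{2K}$ among them, with repetitions allowed, to maximize $\det\mathbf Q$.

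Since $\sum_i\mathbf b_i^T\mathbf Q^{-1}\mathbf b_i\le K$, some term of this sum is at most $1/2$. Removing the corresponding vector leaves a matrix $\mathbf Q'\preceq\mathbf Q$ with $\det\mathbf Q'\ge\frac12\det\mathbf Q$. For every candidate vector $\mathbf b$, maximality gives
$$\det\mathbf Q\ge\det(\mathbf Q'+\mathbf b\mathbf b^T)\ge\tfrac12\det\mathbf Q\,(1+\mathbf b^T\mathbf Q^{-1}\mathbf b).$$
Hence $\mathbf b^T\mathbf Q^{-1}\mathbf b\le1$. Also $\|\mathbf U\mathbf b\|\le2$. Therefore
$$\mathbf R(j,k)\le\rho_{jk},\qquad\operatorname{tr}(\mathbf U\mathbf Q\mathbf U^T)\le9K.\tag{12}$$

*Choice of $\hat{\mathbf U}$.* Use the inner product $\langle\mathbf A,\mathbf A'\rangle=\operatorname{tr}(\mathbf A\mathbf Q\mathbf A'^T)$. Each $\mathbf E_{njk}$ has norm one, and
$$\langle\mathbf A,\mathbf E_{njk}\rangle=\mathbf x_n^T\mathbf A(\mathbf e_j-\mathbf e_k)/\mathbf R(j,k).$$
Start from $\hat{\mathbf U}=\mathbf 0$. As long as $\langle\mathbf U-\hat{\mathbf U},\mathbf E_{njk}\rangle>\gamma$ for some $n,j,k$, add $\gamma\mathbf E_{njk}$ to $\hat{\mathbf U}$. Each step lowers the squared norm of $\mathbf U-\hat{\mathbf U}$ by more than $\gamma^2$. By (12), the process stops within $9K/\gamma^2$ steps, and then
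$$\mathbf x_n^T(\mathbf U-\hat{\mathbf U})(\mathbf e_k-\mathbf e_j)\le\gamma\mathbf R(j,k)\quad\text{for all }n,j,k.\tag{13}$$

*The error.* Fix $n$, write $\mathbf x=\mathbf x_n$ and $\mathbf h=\mathbf h_n$, and choose $k$ with $\mathbf x^T\mathbf u_k\ge\cos\alpha$. Then
$$\begin{aligned}\mathbf x^T\mathbf U(\mathbf e_k-\mathbf h)&\le\mathbf x^T\hat{\mathbf U}(\mathbf e_k-\mathbf h)+\gamma(\mathbf R\mathbf h)_k\\&\le\gamma\,\mathbf h^T\mathbf R\mathbf h\\&\le\frac{\cos\alpha}4\sum_{i,j}h_ih_j\rho_{ij}^2=\frac{\cos\alpha}2\big(1-\|\mathbf U\mathbf h\|^2\big).\end{aligned}$$
The first inequality averages (13) with the weights $h_j$. The second is the optimality condition for $\mathbf h$ in the direction $\mathbf e_k-\mathbf h$. The third follows from (12) and the definition of $\gamma$.

Rearranging gives $2\mathbf x^T\mathbf U\mathbf h\ge(1+\|\mathbf U\mathbf h\|^2)\cos\alpha$. Hence
$$\|\mathbf x-(\cos\alpha)\mathbf U\mathbf h\|^2=1-2(\cos\alpha)\mathbf x^T\mathbf U\mathbf h+(\cos^2\alpha)\|\mathbf U\mathbf h\|^2\le\sin^2\alpha .$$
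So $\mathbf W=(\cos\alpha)\mathbf U$ is feasible in Step 3 and satisfies (1). ∎

### B. Optimality of the Exponent

**Theorem 6.** Assume ETH. There is a constant $c>0$ such that, for every fixed $\alpha\in(0,\pi/4]$ with $\sin^2\alpha$ rational, no algorithm finds an $N^{-42}$-solution for all $(K,\alpha,\beta)$-conical matrices in time
$$2^{cK\alpha^2/\beta^2}\cdot\operatorname{poly}(\text{input size}).$$
This holds if any $K\ge2$ is fixed and $\beta$ varies. It also holds if any $\beta\in(0,\alpha/4]$ is fixed and $K$ varies.

*Proof:* See Appendix B. ∎

**Remark 2.** For fixed $\alpha$, the logarithm of the optimal running time thus lies between $\Omega(K/\beta^2)$ and $O((K/\beta^2)\log N)$, apart from polynomial factors in the time. For any fixed number $K\ge2$ of cones, every constant separation makes (1) attainable in polynomial time, whereas without separation it is NP-hard.

## V. Conclusion and Future Work

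### A. Summary of Contributions

The bound $\sin\alpha$ of Liu and Tan holds for any $K$ cones, but attaining it in polynomial time requires separation unless P = NP. Their condition $\beta>4\alpha$ can be weakened by at most a factor $2\sqrt2$ for narrow cones, and by at most a factor $2$ uniformly in $\alpha$. This limit applies to every polynomial-time NMF method, including iterative methods started from their initialization. At small separation, the running time is exponential in $K/\beta^2$, up to a logarithm in the exponent.

### B. Future Work and Open Problems

1. We have not determined the exact polynomial-time threshold for unbounded $K$. It lies between the curve $\cos\beta=1-\tan^2\alpha$ and the line $\beta=4\alpha$. In particular, our results do not decide whether disjoint cones, that is, $\beta>2\alpha$, suffice.
2. It would be interesting to remove the factor $\log N$ between Theorems 5 and 6, and to obtain the exponent $K\alpha^2/\beta^2$ for $\beta\le\alpha$, uniformly as $\alpha\to0$.

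## Appendix A: Proof of Lemma 2

There is a constant $D_0$ such that, for every $m\ge1$, one can construct in polynomial time a symmetric nonnegative integer $m\times m$ matrix $\mathbf A_m$ with row sums $D_0$ and
$$\sum_{i\in S,\,j\notin S}\mathbf A_m(i,j)\ge\min\{|S|,m-|S|\}\quad\text{for all }S\subseteq[m].$$
These are adjacency matrices of explicit expanders (see, e.g., [21]), with the edges repeated a constant number of times.

The graph $G'$ has vertices $(v,e,+)$ and $(v,e,-)$ for each edge $e$ of $G$ and each endpoint $v$ of $e$. For edges $e,e'$ at $v$, join $(v,e,+)$ to $(v,e',-)$ by $(\mathbf A_{\deg v}+D_0\mathbf I)(e,e')$ edges. For each edge $e=uv$, also join $(u,e,+)$ to $(v,e,+)$, and $(u,e,-)$ to $(v,e,-)$. The graph is regular of degree $D=2D_0+1$.

Given a bipartition of $G$, put $(v,e,+)$ on the side of $v$ and $(v,e,-)$ on the opposite side. This shows that $\operatorname{uncut}(G')\le2\operatorname{uncut}(G)$.

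Conversely, let $\psi$ be a $\{0,1\}$-labeling of $G'$. Fix $v$, and put $f(e)=\psi(v,e,+)$ and $g(e)=1-\psi(v,e,-)$. The number of uncut edges among the vertices belonging to $v$ is
$$\sum_{e,e'}\mathbf A_{\deg v}(e,e')\big(|f(e)-g(e')|+|g(e')-f(e')|\big)\ge\sum_{e,e'}\mathbf A_{\deg v}(e,e')|f(e)-f(e')| .$$
This is at least the number of $e$ at which $f$ differs from its majority value.

Label $v$ by that majority value. If an edge $e=uv$ of $G$ is uncut, then either the edge from $(u,e,+)$ to $(v,e,+)$ is uncut, or one of these two vertices differs from its majority. Summing over $e$ proves the claim. ∎

## Appendix B: Proof of Theorem 6

Let $\mathcal G$ be a 3-uniform hypergraph with $n\ge1$ edges. Let $K\ge2$ and $m$ be integers with
$$m\ge1+9\big\lceil n/\lfloor K/2\rfloor\big\rceil.\tag{14}$$
We construct, in time polynomial in $N=2Km$, a matrix $\mathbf V$ with $N$ columns and the following two properties. If $\mathcal G$ is satisfiable, then $\mathbf V$ is $(K,\alpha,\alpha/\sqrt m)$-conical. If $N$ is large and an $N^{-42}$-solution exists, then $\mathcal G$ is satisfiable.

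*Step 1: a linear system.* We create a set of points, with one variable $z_y$ for each point $y$. The first $K$ points are called *anchors*. A *bit of type $\{j,k\}$*, for distinct anchors $j$ and $k$, consists of two new points $y,\bar y$ and the equation
$$z_y+z_{\bar y}=z_j+z_k .$$

Distribute the edges of $\mathcal G$ evenly among the anchor pairs $(1,2),(3,4),\dots$. For an edge assigned to $(j,k)$, create bits $y_1,y_2,y_3$ of type $\{j,k\}$, one for each of its vertices, and impose
$$z_{y_1}+z_{y_2}+z_{y_3}=z_j+2z_k.\tag{15}$$

Order the occurrences of each vertex of $\mathcal G$, and link consecutive occurrences $y,y'$ as follows. If they belong to the same anchor pair, impose $z_y=z_{y'}$. If they belong to different pairs $(j,k)$ and $(j',k')$, create a bit $w$ of type $\{k,j'\}$ and a bit $w'$ of type $\{k',j\}$, and impose
$$z_y+z_w+z_{y'}+z_{w'}=z_j+z_k+z_{j'}+z_{k'}.\tag{16}$$

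An anchor occurs in the types of at most nine bits per edge assigned to its pair. By (14), it occurs in at most $m-1$ bits. For each anchor $k$, add padding points $y$ with the equation $z_y=z_k$ until its bits and padding points number $m-1$ in total. There are now $Km$ points.

Call a nonempty set of points *valid* if its indicator solves the system. Every valid set contains an anchor. So in a partition into $K$ valid sets, each part contains exactly one anchor, the padding points of that anchor, and one point from each of its bits. Each part therefore has size $m$.

Call an occurrence $y$ in the pair $(j,k)$ *true* if it lies in the part of $j$. Equation (15) says that exactly one occurrence in each edge is true. Equation (16) says that $(y,w,y',w')$ lie either in the parts of $(j,k,j',k')$ or in those of $(k,j',k',j)$. Thus linked occurrences have the same truth value. Conversely, a satisfying set determines a placement of all points by these rules. Hence a partition into $K$ valid sets exists if and only if $\mathcal G$ is satisfiable.

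*Step 2: the matrix.* Write the system as $\mathbf A\mathbf z=\mathbf 0$, and let $\mathbf M_0=\mathbf A^T\mathbf A$. Put $\mu=1+\max_y\mathbf M_0(y,y)=O(N)$. Let $\boldsymbol\Lambda$ be the positive diagonal matrix with entries $\mu-\mathbf M_0(y,y)$. Duplicate every point, and define
$$\mathbf M=\begin{bmatrix}\mathbf M_0+\boldsymbol\Lambda&-\boldsymbol\Lambda\\-\boldsymbol\Lambda&\mathbf M_0+\boldsymbol\Lambda\end{bmatrix}\in\mathbb Z^{N\times N}.$$
This matrix is positive semidefinite with constant diagonal $\mu$, so its entries are at most $\mu$ in absolute value. Its kernel is $\{[\mathbf z;\mathbf z]:\mathbf A\mathbf z=\mathbf 0\}$, which contains $\mathbf 1$.

By Step 1, $\mathcal G$ is satisfiable if and only if $[N]$ has a partition into $K$ nonempty sets $S$ with $\mathbf M\mathbf 1_S=\mathbf 0$. All sets in such a partition have size $2m$.

Put
$$\theta=\frac1{4\mu N},\qquad r^2=1-\theta\mu-\frac1{2m},\qquad L=r^2\cot^2\alpha,\qquad a=L-\frac1{2m}.$$
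Since $\alpha\le\pi/4$ and $m\ge10$, we have $a\ge1/2$. Let the rows of $\mathbf V$ be
$$\tfrac{\sqrt3}2\,\mathbf e_x^T\ \ (x\in[N]),\qquad\sqrt{a-\theta\mu}\;\mathbf 1^T,\qquad\sqrt{\theta(\mu-\mathbf M(x,y))}\,(\mathbf e_x+\mathbf e_y)^T\ \ (x<y).$$
As $\mathbf M\mathbf 1=\mathbf 0$, we have $\sum_{y\ne x}\theta(\mu-\mathbf M(x,y))=1/4$. Consequently,
$$\mathbf V^T\mathbf V=a\mathbf 1\mathbf 1^T+\mathbf I-\theta\mathbf M.\tag{17}$$
Every column has squared norm $L+r^2$, and $\sin^2\alpha\,\|\mathbf V\|_{\rm F}^2=Nr^2$.

*Step 3: the satisfiable case.* For each part $S$, let $\mathbf c_S=\mathbf V\mathbf 1_S/(2m)\ge0$. By (17), $\mathbf v_x^T\mathbf c_S=\|\mathbf c_S\|^2=L$ for $x\in S$. So $\mathbf v_x$ makes the angle $\alpha$ with $\mathbf c_S$.

For distinct parts, $\mathbf c_S^T\mathbf c_{S'}=a$. The angle $\beta'$ between these vectors satisfies
$$\frac{\beta'^2}2\ge1-\cos\beta'=\frac1{2mL}\ge\frac{\tan^2\alpha}{2m}.$$
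Hence $\beta'\ge\alpha/\sqrt m$.

*Step 4: the converse.* An $N^{-42}$-solution $\mathbf Y$ has rank at most $K$. Choose an orthogonal projection $\boldsymbol\Pi$ of rank $K$ with $\mathbf Y\boldsymbol\Pi=\mathbf Y$. By (17),
$$\|\mathbf V-\mathbf Y\|_{\rm F}^2=Nr^2+a\|\mathbf 1-\boldsymbol\Pi\mathbf 1\|^2+\theta\operatorname{tr}(\mathbf M\boldsymbol\Pi)+\|\mathbf V\boldsymbol\Pi-\mathbf Y\|_{\rm F}^2 .$$
The last three terms are nonnegative, and their sum is $O(N^{-41})$ for fixed $\alpha$. The first $N$ rows of $\mathbf V$ show that the last term is at least $\frac34\|\boldsymbol\Pi_-\|_{\rm F}^2$. Writing $\pi_{xy}$ for the entries of $\boldsymbol\Pi$ and $\zeta=N^{-20}$, we obtain, for large $N$,
$$\pi_{xy}\ge-\zeta,\qquad\Big|\sum_y\pi_{xy}-1\Big|\le\zeta,\qquad\operatorname{tr}(\mathbf M\boldsymbol\Pi)\le\zeta.\tag{18}$$

Let $\mathbf p_x=\boldsymbol\Pi\mathbf e_x$. Then $\mathbf p_x^T\mathbf p_y=\pi_{xy}$ and $\|\mathbf p_x\|\le1$. The row sums in (18) give $\pi_{xx}=\|\mathbf p_x\|^2\ge1/(2N)$. Also,
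$$\sum_{x,y}\pi_{xy}\|\mathbf p_x-\mathbf p_y\|^2=2\sum_x\pi_{xx}\Big(\sum_y\pi_{xy}-1\Big)\le2N\zeta .$$
Each term on the left is at least $-2\zeta$, so each is at most $4N^2\zeta$.

Write $x\sim y$ if $\pi_{xy}>N^{-6}$. Then $x\sim y$ implies $\|\mathbf p_x-\mathbf p_y\|\le2N^{-6}$. This relation is reflexive and symmetric. It is also transitive, because $x\sim y\sim z$ gives $\pi_{xz}\ge\pi_{xx}-4N^{-6}>N^{-6}$.

If $S$ is the class of $x$, then
$$\|\mathbf p_x-\pi_{xx}\mathbf 1_S\|_\infty\le2N^{-6}.\tag{19}$$
By (18) and (19), $\big|\pi_{xx}-1/|S|\big|\le3N^{-5}$. Summing over $x$ and using $\operatorname{tr}\boldsymbol\Pi=K$ shows that there are exactly $K$ classes.

Finally, $\|\mathbf M^{1/2}\mathbf p_x\|^2\le\operatorname{tr}(\mathbf M\boldsymbol\Pi)\le\zeta$ and $\|\mathbf M\|\le N\mu=O(N^2)$. So (19) gives
$$\|\mathbf M^{1/2}\mathbf 1_S\|\le2N\big(\sqrt\zeta+O(N)\cdot N^{-11/2}\big)<1 .$$
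Since $\mathbf 1_S^T\mathbf M\mathbf 1_S$ is an integer, it is zero. Thus $\mathbf M\mathbf 1_S=\mathbf 0$ for all $K$ classes, and $\mathcal G$ is satisfiable.

*Step 5: the parameters.* If $K$ is fixed, take equality in (14) and $\beta=\alpha/\sqrt m$. Then
$$K\alpha^2/\beta^2=Km\le27n+10K .$$

If $\beta\le\alpha/4$ is fixed, take $m=\lfloor\alpha^2/\beta^2\rfloor\ge16$ and $K=2\lceil18n/m\rceil$. Condition (14) holds because $\lceil m/18\rceil\le(m-1)/9$. Moreover, $\alpha/\sqrt m\ge\beta$ and
$$K\alpha^2/\beta^2\le2Km\le72n+4m .$$

In both cases $N=O(n)$. An algorithm as in the theorem, with $c=c_1/100$, would therefore contradict part 4 of Lemma 1. ∎
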